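\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\PM}{\mathcal{P}_M}
\newcommand{\one}{\vec{1}}
\newcommand{\cls}[1]{\{\mathcal{G}\}_{[#1,\beta]}}

\begin{document}

\title{Average Consensus with Unknown Algebraic Connectivity: Nonlinear Read-Outs and Their Exact Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On fixed connected undirected graphs whose nonzero Laplacian eigenvalues lie in $[\alpha,\beta]$, the best worst-case rate of a consensus gain sequence is $\rho(\alpha)=(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$. The optimal gains depend on $\alpha$. This paper assumes that only $\beta$ is known. The agents run the ordinary linear iteration, and each estimates the average by a read-out, that is, a function of its own stored trajectory. In exact arithmetic, and for the relative Euclidean error taken uniformly over all network sizes, we obtain: 1) A necessary and sufficient condition for one read-out to attain prescribed rates on any family of intervals $[a,\beta]$. 2) A nonlinear read-out with rate $\rho(\alpha)^{c_*}$ for all $\alpha$ at once, where $c_*\approx0.5808$, and a proof that no read-out attains a larger constant. 3) Accuracy $\epsilon$ in $O(\sqrt{\beta/\alpha}\log(2/\epsilon))$ steps without knowledge of $\alpha$ or of the network size, which linear graph filters cannot achieve. 4) The upper bound $1/\sqrt2$ on the corresponding constant for arbitrary local protocols.
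\end{abstract}

\section{Introduction}

In the average consensus problem, every agent of a multi-agent system (MAS) must learn the mean of the initial states by communicating with its neighbours. The number of steps required is governed by the algebraic connectivity $\lambda_2$ and the largest eigenvalue $\lambda_N$ of the graph Laplacian.

Fast protocols are well understood when an interval $[\alpha,\beta]\supseteq[\lambda_2,\lambda_N]$ is given. Xiao and Boyd \cite{XB} found the best constant gain. Montijano et al.\ \cite{MMS} and Scaman et al.\ \cite{Sc} accelerated averaging by Chebyshev polynomials, whose use for step sizes goes back to Young \cite{Yo}. Yi, Chai and Zhang \cite[Theorems 4--6]{YCZ} determined the optimal periodic gains and the limiting worst-case rate
\begin{equation}\label{g}
\rho(\alpha)=e^{-g(\alpha)},\qquad
g(a):=\ln\frac{\sqrt\beta+\sqrt a}{\sqrt\beta-\sqrt a}=\int_0^a\frac{dt}{\sqrt{(a-t)(\beta-t)}} .
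\end{equation}
They later obtained the same optimum for linear protocols with node memory \cite{YCZ2}. Dvinskikh et al.\ \cite{Dv} recently extended Chebyshev acceleration to slowly varying networks.

A bound $\beta$ is easy to supply, since $\lambda_N$ is at most twice the largest weighted degree. In contrast, $\lambda_2$ depends on the whole network, and several methods avoid assuming it. Oreshkin et al.\ \cite{OCR} estimated it in a preliminary network-wide computation. Conjugate gradients and adaptive restart \cite{OC} do not need it, but they use global inner products. Berthier et al.\ \cite{BBG} tuned a polynomial iteration to the spectral dimension instead. Sundaram and Hadjicostis \cite{SH} recovered the exact average from the trajectory of one agent, in a time that can be of the order of the network size $N$. Kokiopoulou and Frossard \cite{KF} applied nonlinear extrapolation to that trajectory.

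To our knowledge, it has remained open how much of the exponent $g(\alpha)$ can be guaranteed, uniformly in $N$, when $\alpha$ is unknown. We consider fixed undirected graphs with $\beta$ known, work in exact arithmetic, and let every agent apply an arbitrary read-out to its own trajectory. The results are as follows.

1) A family of exponents $r(a)$, one for each interval $[a,\beta]$, is attained by a single read-out if and only if every two of them satisfy an explicit condition (Theorem \ref{T1}). The optimal value in \cite[Theorem 6]{YCZ} is the case of one interval.

2) The largest $c$ for which one read-out attains $c\,g(a)$ for all $a$ is the root $c_*\approx0.5808$ of an explicit equation. Every smaller $c$ is attained with a prefactor that depends on $c$ alone (Theorem \ref{T2}). If a bound on the initial disagreement is also known, each agent attains the full exponent relative to that bound (Theorem \ref{T3}).

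3) Nonlinearity is necessary: linear graph filters attain no positive $c$ (Theorem \ref{T4}).

4) Some loss is unavoidable: no local protocol attains $c>1/\sqrt2$, even with identifiers and messages of unlimited size (Theorem \ref{T5}).

The proofs borrow several ideas. Adaptation through pairwise comparison of hypotheses comes from statistics, notably Lepskii \cite{Le} and Cai and Low \cite{CL}. Theorem \ref{T3} uses the consistency principle of optimal recovery \cite{MR}. The extremal measures and their discretization follow weighted potential theory \cite{ST}, and Theorem \ref{T4} is a form of the classical obstruction to fast decreasing polynomials \cite{IT}. Hiding global structure in a graph lift is standard in distributed lower bounds \cite{KMW}.

Section II formulates the problem. Section III solves a filter design problem for two intervals, and Section IV reduces the general problem to it. Section V derives the optimal constant. Section VI treats other classes of protocols, Section VII gives an example, and Section VIII concludes.

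\section{Preliminaries}

\subsection{Graph Filters}

Fix $\beta>0$. For $0<a<\beta$, let $\cls a$ be the set of connected undirected graphs, of any size and with nonnegative weights, whose Laplacian $\Lp$ has all its nonzero eigenvalues in $[a,\beta]$. The agents run
\begin{equation}\label{mas}
x(k+1)=(I-\varepsilon(k)\Lp)\,x(k)
\end{equation}
with predetermined gains $\varepsilon(k)>0$, for instance $\varepsilon(k)=1/\beta$. Let $\bar x$ be the initial average, $\Pi=I-\one\one^T/N$ and $e(0)=\Pi x(0)$.

Let $\PM$ be the space of real polynomials of degree at most $M$, where $M\ge1$. The filters $\prod_{j<k}(1-\varepsilon(j)\lambda)$, $0\le k\le M$, form a basis of $\PM$. Knowing $x_i(0),\dots,x_i(M)$ is therefore equivalent to knowing the linear functional
\[
\ell_i(h):=[h(\Lp)x(0)]_i,\qquad h\in\PM .
\]
In particular, the choice of gains does not affect the information of an agent.

\subsection{Read-Outs and Convergence Exponents}

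\begin{definition}
A \emph{read-out} specifies, for every $M$, the estimate $\hat x_i(M)$ as a function of $x_i(0),\dots,x_i(M)$. Its worst-case error is
\begin{equation}\label{gam}
\gamma_M(a):=\sup_{\mathcal G\in\cls a}\ \sup_{x(0):\,e(0)\ne0}\frac{\|\hat x(M)-\bar x\one\|_2}{\|e(0)\|_2}.
\end{equation}
Given a nonempty set $A\subseteq(0,\beta)$, the read-out \emph{attains} $r:A\to[0,\infty)$ if
\[
\limsup_{M\to\infty}\gamma_M(a)^{1/M}\le e^{-r(a)}\quad\text{for all }a\in A.
\]
\end{definition}

Our impossibility results also allow the read-out to depend on $i$ and $N$; our designs use neither. The supremum over graphs is taken before the limit, so finite termination on each individual graph says nothing about \eqref{gam}.

A \emph{linear graph filter} is a read-out $\hat x(M)=h_M(\Lp)x(0)$ with predetermined $h_M\in\PM$ and $h_M(0)=1$. For such a filter, $\gamma_M(a)=\max_{[a,\beta]}|h_M|$, because a graph with two vertices realizes any eigenvalue. By \cite[Theorem 4]{YCZ}, the minimum of this quantity for a given $a$ is $1/\cosh(Mg(a))$, attained by the normalized Chebyshev polynomial of $[a,\beta]$.

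\subsection{The Arcsine Distribution}

Let $\omega_a$ be the probability measure on $[a,\beta]$ with density $1/(\pi\sqrt{(t-a)(\beta-t)})$. It is the law of $a+(\beta-a)\sin^2(\pi u/2)$ for $u$ uniform on $[0,1]$. It gives mass at most $\sqrt s$ to any interval of length $s(\beta-a)$. Its orthonormal polynomials are
\[
\psi_{0,a}=1,\qquad \psi_{j,a}(\lambda)=\sqrt2\,\mathcal T_j\Big(\frac{2\lambda-a-\beta}{\beta-a}\Big)\quad(j\ge1),
\]
where $\mathcal T_j$ is the Chebyshev polynomial. Define $\|h\|_a^2:=(2M+1)\int h^2d\omega_a$ on $\PM$. For $\lambda\in[a,\beta]$,
\begin{equation}\label{ker}
\sum_{j=0}^M\psi_{j,a}(\lambda)^2\le2M+1,\qquad\text{and hence}\qquad |h(\lambda)|\le\|h\|_a .
\end{equation}

\section{Optimal Graph Filters for Two Spectral Intervals}

In this section we determine how small one filter can be on two intervals $[a_1,\beta]$ and $[a_2,\beta]$, where $0<a_1\le a_2<\beta$. For a parameter $b\in[a_1,a_2]$, put
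\begin{equation}\label{FH}
w_b(t)=\left|\frac{t-b}{(t-a_1)(t-a_2)(t-\beta)}\right|^{1/2},\quad
F(b)=\int_0^{a_1}w_b\,dt,\quad H(b)=F(b)+\int_b^{a_2}w_b\,dt.
\end{equation}
The function $F$ is continuous, $F(a_2)=g(a_1)$, and $H(a_1)=g(a_2)$.

\begin{definition}
Nonnegative exponents $(r_1,r_2)$ are \emph{compatible} at $(a_1,a_2)$ if $r_1\le F(b)$ and $r_2\le H(b)$ for some $b\in[a_1,a_2]$.
\end{definition}

Let $\mu$ have density $w_b/\pi$ on $[a_1,b]\cup[a_2,\beta]$. Denote its support by $\Sigma$, and set
\[
U(z)=-\int\ln|1-z/t|\,d\mu(t).
\]

\begin{lemma}\label{L1}
The measure $\mu$ has mass one and satisfies $\mu\le\omega_{a_1}+\omega_{a_2}$. The function $U$ is continuous on $\mathbb C$. It equals $F(b)$ on $[a_1,b]$, increases on $[b,a_2]$, and equals $H(b)$ on $[a_2,\beta]$.
\end{lemma}

\begin{IEEEproof}
Let $R(z)$ be the square root of $(z-b)/((z-a_1)(z-a_2)(z-\beta))$ that is analytic off $\Sigma$ and behaves like $1/z$ at infinity. Its boundary values from above are $-\mathrm i\,w_b$ on $\Sigma$, and $-w_b$ on $(-\infty,a_1)\cup(b,a_2)$. Its singularities are at worst inverse square roots. Cauchy's formula gives $R(z)=\int(z-t)^{-1}d\mu(t)$, so $\mu$ has mass one.

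The domination follows from $b-t\le a_2-t$ on $[a_1,b]$ and $t-b\le t-a_1$ on $[a_2,\beta]$. It places the density in $L^{3/2}$, so $U$ is continuous. Finally, $U(0)=0$, and $U'(t)=-\operatorname{Re}R(t+\mathrm i0)$ for real $t$ other than the endpoints. Integration gives the stated values.
\end{IEEEproof}

The reciprocals of the quantiles of $\mu$ are positive gains that realize the exponent $U$.

\begin{lemma}\label{L2}
Choose $a_1=q_0<q_1<\dots<q_M=\beta$ so that each $I_j=[q_{j-1},q_j]$ has $\mu$-mass $1/M$. Then $h(\lambda)=\prod_{j=1}^M(1-\lambda/q_j)$ satisfies
\[
|h(\lambda)|\le e^2\,(2+32M^2\lambda/\beta)\,e^{-MU(\lambda)},\qquad \lambda\in[a_1,\beta].
\]
\end{lemma}

\begin{IEEEproof}
Since $h(\beta)=0$, assume $\lambda<\beta$, and let $\lambda\in I_m$. The function $t\mapsto|1-\lambda/t|$ decreases on $(0,\lambda]$ and increases on $[\lambda,\infty)$. Its value at $q_j$ is thus at most its minimum on $I_j$ if $j<m$, and at most its minimum on $I_{j+1}$ if $m\le j<M$. Pairing the remaining point $q_M=\beta$ with the remaining interval $I_m$, we get
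\begin{equation}\label{disc}
\ln|h(\lambda)|\le-MU(\lambda)+M\int_{I_m}\ln\frac{1-\lambda/\beta}{|1-\lambda/t|}\,d\mu(t).
\end{equation}

Let $E_s=\{t\in(0,\beta]:|1-\lambda/t|<s(1-\lambda/\beta)\}$ with $s\le1/2$. Every $t\in E_s$ satisfies
\[
t<2\lambda,\qquad |t-\lambda|<st(\beta-\lambda)/\beta\le(\beta-\lambda)/2 .
\]
If $E_s$ meets $[a,\beta]$, then $\beta-\lambda\le2(\beta-a)$, and $E_s$ lies in an interval of length $8s\lambda(\beta-a)/\beta$. Hence $\omega_a(E_s)\le\sqrt{8s\lambda/\beta}$ for every $a$. With $B=2+32M^2\lambda/\beta$, Lemma \ref{L1} gives
\[
M\mu(E_s\cap I_m)\le\min\{1,\sqrt{Bs}\}.
\]
This also holds for $s>1/2$, because then $Bs>1$. The last term of \eqref{disc} is therefore at most $\int_0^\infty\min\{1,\sqrt{Be^{-v}}\}\,dv=\ln B+2$.
\end{IEEEproof}

A small part of the degree suffices to remove the dependence of the prefactor on $M$.

\begin{lemma}\label{L3}
Let $(r_1,r_2)$ be compatible at $(a_1,a_2)$, and let $0<\eta<1$. For every $M\ge1$ there is $h\in\PM$ with $h(0)=1$ and
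\[
\|h\|_{a_j}\le C_\eta\,e^{-(1-\eta)Mr_j}\quad(j=1,2),\qquad C_\eta:=3000\,\eta^{-5/2}.
\]
\end{lemma}

\begin{IEEEproof}
Put $n=\lceil\eta M/2\rceil$ and $M_0=M-2(n-1)>(1-\eta)M$. Let $h_0$ be the filter of degree $M_0$ from Lemma \ref{L2}, for a parameter $b$ that witnesses compatibility. Define
\[
\phi(\beta\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^4,\qquad h=h_0\phi .
\]
Then $\phi$ is a polynomial of degree $2(n-1)$ with $\phi(0)=1$. On $[0,\beta]$ it satisfies $0\le\phi\le\min\{1,Y^{-2}\}$, where $Y=n^2\lambda/\beta$. On $[a_j,\beta]$ we have $U\ge r_j$, and so
\[
|h(\lambda)|\le34e^2(M/n)^2\min\{1,Y^{-1}\}\,e^{-M_0r_j}.
\]
Since $a+(\beta-a)\sin^2(\pi u/2)\ge\beta u^2$ for $u\in[0,1]$,
\[
\int\min\{1,Y^{-2}\}\,d\omega_{a_j}\le\int_0^\infty\min\{1,(nu)^{-4}\}\,du=\frac4{3n}.
\]
Using $2M+1\le3M$, we obtain $\|h\|_{a_j}\le68e^2(M/n)^{5/2}e^{-M_0r_j}$. The claim follows from $M/n\le2/\eta$ and $68e^22^{5/2}<3000$.
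\end{IEEEproof}

\begin{lemma}\label{L4}
Let $r_1,r_2\ge0$. Suppose that $h_M\in\PM$, $h_M(0)=1$ and $\max_{[a_j,\beta]}|h_M|\le e^{-Mr_j+o(M)}$ for $j=1,2$. Then $(r_1,r_2)$ is compatible at $(a_1,a_2)$.
\end{lemma}

\begin{IEEEproof}
For any $b$, the function $M^{-1}\ln|h_M|+U$ is subharmonic off $\Sigma$, bounded above near infinity, and zero at the origin. Let $\varpi$ be the harmonic measure at $0$ of $\overline{\mathbb C}\setminus\Sigma$. The maximum principle \cite[Ch.~4]{Ra} gives
\begin{equation}\label{harm}
0\le\int_\Sigma\big(M^{-1}\ln|h_M|+U\big)\,d\varpi .
\end{equation}
Let $M\to\infty$. The choice $b=a_2$ yields $r_1\le F(a_2)$, and the choice $b=a_1$ yields $r_2\le H(a_1)$. If $r_1\le F(a_1)$, then $b=a_1$ witnesses compatibility. Otherwise $F(b)=r_1$ for some $b\in(a_1,a_2]$. For this $b$, \eqref{harm} gives $0\le\varpi([a_2,\beta])\,(H(b)-r_2)$. The interval $[a_2,\beta]$ has positive harmonic measure, so $r_2\le H(b)$.
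\end{IEEEproof}

\section{Necessary and Sufficient Condition for Attainable Rates}

A linear filter must meet the requirements of all intervals at once. We now show that a nonlinear read-out only needs them to be met two at a time.

For a trial connectivity $a\in A$ and a trial average $m\in\mathbb R$, agent $i$ can compute the residual and the score
\begin{align}
D_i(a,m)&=\Big[\frac1{2M+1}\sum_{j=0}^M\big(\ell_i(\psi_{j,a})-m\,\psi_{j,a}(0)\big)^2\Big]^{1/2},\notag\\
J_i(a,m)&=e^{-(1-\eta)Mr(a)}D_i(a,m).\label{score}
\end{align}
The \emph{minimum-score read-out} returns the $m$-component of a minimizer of $J_i$. If there is no minimizer, it returns a limit point of the $m$-components of a minimizing sequence. The proof below shows that such a point exists. Different agents may select different values of $a$.

\begin{theorem}\label{T1}
Let $A\subseteq(0,\beta)$ be nonempty and $r:A\to[0,\infty)$. Some read-out attains $r$ if and only if $(r(a_1),r(a_2))$ is compatible at $(a_1,a_2)$ for all $a_1\le a_2$ in $A$. In that case, for every $\eta\in(0,1)$, the minimum-score read-out satisfies
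\begin{equation}\label{main}
\gamma_M(a)\le6000\,\eta^{-5/2}e^{-(1-\eta)Mr(a)}\qquad\text{for all }a\in A,\ M\ge1 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Sufficiency.} Expanding $h\in\PM$ in the basis $\psi_{j,a}$ and applying the Cauchy--Schwarz inequality gives
\[
|\ell_i(h)-m\,h(0)|\le\|h\|_a\,D_i(a,m).
\]
Given two trials $(a,m)$ and $(a',m')$, apply this to both with the filter that Lemma \ref{L3} provides for $a$ and $a'$. The triangle inequality yields
\begin{equation}\label{pair}
|m-m'|\le C_\eta\big(J_i(a,m)+J_i(a',m')\big).
\end{equation}
Thus the $m$-components of a minimizing sequence are bounded. Letting $(a',m')$ run through that sequence, or taking a minimizer, we get
\begin{equation}\label{oracle}
|\hat x_i(M)-\bar x|\le2C_\eta\,J_i(a,\bar x)\qquad\text{for every }a\in A .
\end{equation}
If $\mathcal G\in\cls a$, then $\Lp\one=0$ and \eqref{ker} imply
\[
\sum_{i=1}^ND_i(a,\bar x)^2=\frac1{2M+1}\sum_{j=0}^M\|\psi_{j,a}(\Lp)e(0)\|_2^2\le\|e(0)\|_2^2 .
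\]
Squaring \eqref{oracle} and summing over $i$ proves \eqref{main}. Using $\eta=1/(M+1)$ at time $M$ gives a read-out that attains $r$.

\emph{Necessity.} Let a read-out attain $r$, and fix $a_1\le a_2$ in $A$. For large $M$, the numbers $\Gamma_j=\gamma_M(a_j)+e^{-Mr(a_j)}$ are positive and finite. We construct a filter that is almost as accurate on these two intervals.

Let $N=4M+2$, let $\Lp_C$ be the Laplacian of the unweighted $N$-cycle, and put
\[
\Lp_j=a_j\Pi+\frac{\beta-a_j}{4}\,\Lp_C,\qquad t_{j,l}=a_j+(\beta-a_j)\sin^2\frac{\pi l}N .
\]
Then $\Lp_j$ is the Laplacian of a graph in $\cls{a_j}$, with nonzero eigenvalues $t_{j,l}$, $1\le l<N$. Define $V_jh=\Pi h(\Lp_j)\delta_1$, where $\delta_1$ is the first coordinate vector. The $N$-point trapezoidal rule is exact for trigonometric polynomials of degree $2M$, so
\[
\|V_jh\|_2^2=\frac1N\sum_{l=1}^{N-1}h(t_{j,l})^2=\int h^2d\omega_{a_j}-\frac{h(a_j)^2}N .
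\]
Together with \eqref{ker}, this gives
\begin{equation}\label{sup}
\max_{[a_j,\beta]}h^2\le N\|V_jh\|_2^2\qquad(h\in\PM).
\end{equation}

Let $h_M$ minimize the positive definite form $\sum_j\|V_jh\|_2^2/\Gamma_j^2$ subject to $h(0)=1$, and call the minimum $Q$. The optimality condition is
\begin{equation}\label{lag}
\sum_{j=1}^2\langle V_jh_M,V_jh\rangle/\Gamma_j^2=Q\,h(0)\qquad(h\in\PM).
\end{equation}
Start the first graph from $V_1h_M/\Gamma_1^2$, and the second from $Q\one-V_2h_M/\Gamma_2^2$. The averages are $0$ and $Q$. By \eqref{lag}, agent $1$ has the same functional $\ell_1$ in both systems, so it returns the same estimate. Its two errors add up to at least $Q$. Hence
\[
Q\le\|V_1h_M\|_2/\Gamma_1+\|V_2h_M\|_2/\Gamma_2\le\sqrt{2Q},
\]
and $Q\le2$. By \eqref{sup}, $\max_{[a_j,\beta]}|h_M|\le\sqrt{2N}\,\Gamma_j\le e^{-Mr(a_j)+o(M)}$. Lemma \ref{L4} completes the proof.
\end{IEEEproof}

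\begin{remark}
For $A=\{\alpha\}$ the condition is $r(\alpha)\le g(\alpha)$. This recovers the optimal value in \cite[Theorem 6]{YCZ}, now over all read-outs. The filters of Section III occur only in the analysis; the agents do not compute them.
\end{remark}

\section{Explicit Optimal Rate for Unknown Connectivity}

We now ask for the same fraction of the exponent $g(a)$ at every $a$. Define
\[
\Psi(c)=\int_c^1\sqrt{\frac{s^2-c^2}{1-s^2}}\,ds,\qquad0\le c\le1 .
\]
This function decreases continuously from $1$ to $0$, so the equation
\begin{equation}\label{cstar}
\Psi(c_*)=c_*
\end{equation}
has a unique root. In terms of the complete elliptic integrals of modulus $\sqrt{1-c^2}$, we have $\Psi(c)=\mathbf E-c^2\mathbf K$. Numerically, $c_*\approx0.5808$.

\begin{theorem}\label{T2}
Let $c\ge0$. Some read-out attains $r(a)=c\,g(a)$ on all of $(0,\beta)$ if and only if $c\le c_*$. Moreover, for every $\eta\in(0,1)$ there is a read-out, independent of $\alpha$ and $N$, such that
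\begin{equation}\label{explicit}
\|\hat x(M)-\bar x\one\|_2\le6000\,\eta^{-5/2}\left(\frac{\sqrt{\beta/\alpha}-1}{\sqrt{\beta/\alpha}+1}\right)^{(1-\eta)c_*M}\|e(0)\|_2
\end{equation}
for all $\alpha\in(0,\beta)$, all $\mathcal G\in\cls\alpha$, all initial states and all $M\ge1$.
\end{theorem}

\begin{IEEEproof}
We first verify the condition of Theorem \ref{T1} for $r=c_*g$. It is immediate when $a_1=a_2$. For $a_1<a_2$, take $b=a_1+c_*^2(a_2-a_1)$. On $[0,a_1]$ we have $(b-t)/(a_2-t)\ge c_*^2$, so
\begin{equation}\label{first}
F(b)\ge c_*g(a_1)\ge c_*\int_0^{a_1}\frac{dt}{\sqrt{(a_2-t)(\beta-t)}} .
\end{equation}
The function $f(t)=\sqrt{\max\{t-b,0\}/(t-a_1)}-c_*$ is nondecreasing on $(a_1,a_2)$. The substitution $t=a_1+(a_2-a_1)s^2$ gives
\[
\int_{a_1}^{a_2}\frac{f(t)}{\sqrt{a_2-t}}\,dt=2\sqrt{a_2-a_1}\,\big(\Psi(c_*)-c_*\big)=0 .
\]
The integrand changes sign once, from negative to positive. Multiplying it by the positive increasing function $(\beta-t)^{-1/2}$ therefore makes the integral nonnegative. This says that
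\[
H(b)-F(b)\ge c_*\int_{a_1}^{a_2}\frac{dt}{\sqrt{(a_2-t)(\beta-t)}} .
\]
Adding \eqref{first} gives $H(b)\ge c_*g(a_2)$. Theorem \ref{T1} now yields attainability and \eqref{explicit}.

Conversely, let $cg$ be attained with $c>0$. Then $c\le1$. Take $a_1<c^2a_2$, and let $b$ witness compatibility. Since $(b-t)/(a_2-t)\le b/a_2$ on $[0,a_1]$,
\[
c\,g(a_1)\le F(b)\le\sqrt{b/a_2}\;g(a_1).
\]
Hence $b\ge c^2a_2$. The second integral in \eqref{FH} decreases with $b$, and so
\[
c\,g(a_2)\le H(b)\le g(a_1)+\frac1{\sqrt{\beta-a_2}}\int_{c^2a_2}^{a_2}\sqrt{\frac{t-c^2a_2}{(t-a_1)(a_2-t)}}\,dt .
\]
As $a_1\to0$, the right side tends to $2\Psi(c)\sqrt{a_2/(\beta-a_2)}$. Use $g(a_2)\ge2\sqrt{a_2/\beta}$ and let $a_2\to0$. We obtain $c\le\Psi(c)$, that is, $c\le c_*$.
\end{IEEEproof}

\begin{remark}
Since $g(a)\ge2\sqrt{a/\beta}$, the relative error in \eqref{explicit} is at most $\epsilon$ whenever
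\[
M\ge\frac{\sqrt{\beta/\alpha}}{2(1-\eta)c_*}\,\ln\frac{6000}{\eta^{5/2}\epsilon}.
\]
For fixed $\eta$ this is $O(\sqrt{\beta/\alpha}\log(2/\epsilon))$, with no factor $\log N$ or $\log(\beta/\alpha)$. The theorem does not give the agents a test for detecting that this accuracy has been reached.
\end{remark}

\begin{remark}
For fixed $a$, the minimizer of \eqref{score} is the least-squares value
\[
m=\frac{\sum_j\psi_{j,a}(0)\,\ell_i(\psi_{j,a})}{\sum_j\psi_{j,a}(0)^2}.
\]
For $\alpha\le\beta/2$, it suffices to compare the $2M+1$ candidates with $g(a)\in\{0,1/M,\dots,2\}$. Rounding $g(\alpha)$ down costs a factor $e^{c_*}<2$ in \eqref{explicit}. For a pair containing the candidate $a=0$, the proof of Lemma \ref{L3} applies with $h_0$ equal to the Chebyshev filter of the other interval, which is bounded by one on $[0,\beta]$, or with $h_0=1$ if both candidates are zero.
\end{remark}

\begin{remark}
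A guess $\hat\alpha$ can still be used. Run its Chebyshev gains for a fraction $1-\sigma$ of the $M$ steps. At the end of this stage the error has not increased. Then apply Theorem \ref{T2} to the remaining steps. This attains $\sigma c_*g(a)$ for $a<\hat\alpha$, and $(1-\sigma)g(\hat\alpha)+\sigma c_*g(a)$ for $a\ge\hat\alpha$.
\end{remark}

The loss in the exponent disappears if the error of each agent is measured against a known bound on the disagreement.

\begin{theorem}\label{T3}
Given $\beta$ and $B>0$, there is a read-out, independent of $\alpha$ and $N$, such that
\[
\max_i|\hat x_i(M)-\bar x|\le\frac{2B}{\cosh(Mg(\alpha))}
\]
for all $M$, all $\alpha\in(0,\beta)$, all $\mathcal G\in\cls\alpha$ and all initial states with $\|e(0)\|_2\le B$.
\end{theorem}

\begin{IEEEproof}
Let $X_i(a)$ be the set of $m$ such that $|\ell_i(h)-mh(0)|\le B\max_{[a,\beta]}|h|$ for all $h\in\PM$. These sets are compact, they shrink as $a$ increases, and $\bar x\in X_i(\alpha)$. The nonempty ones have a common point, which agent $i$ returns. Take for $h$ the Chebyshev filter of $[\alpha,\beta]$. Both $\hat x_i(M)$ and $\bar x$ lie within $B/\cosh(Mg(\alpha))$ of $\ell_i(h)$.
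\end{IEEEproof}

\section{Performance Limits of Other Protocol Classes}

\subsection{Linear Graph Filters}

The next result covers every gain sequence in \eqref{mas} with $\hat x(M)=x(M)$. It also covers linear memory protocols with common predetermined coefficients.

\begin{theorem}\label{T4}
If a linear graph filter attains $c\,g$ on $[\alpha,\beta)$, then $c\le\pi/\ln(\beta/\alpha)$. In particular, none attains $c\,g$ on $(0,\beta)$ with $c>0$.
\end{theorem}

\begin{IEEEproof}
Apply \eqref{harm} with $a_1=a_2=b=\alpha$. The functions $M^{-1}\ln|h_M|$ are uniformly bounded above on $[\alpha,\beta]$, and their upper limit at $t<\beta$ is at most $-c\,g(t)$. Fatou's lemma gives $c\int g\,d\varpi\le g(\alpha)$. Here
\[
\frac{d\varpi}{dt}=\frac{\sqrt{\alpha\beta}}{\pi t\sqrt{(t-\alpha)(\beta-t)}}\ge\frac{\sqrt\alpha}{\pi t^{3/2}} .
\]
Also $g(t)=2\operatorname{artanh}\sqrt{t/\beta}\ge g(\alpha)\sqrt{t/\alpha}$, by convexity of $\operatorname{artanh}$. Hence $\int g\,d\varpi\ge g(\alpha)\ln(\beta/\alpha)/\pi$.
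\end{IEEEproof}

The same calculation excludes the exponents $c\sqrt{a/\beta}$ on $(0,\beta)$ for every $c>0$. Linear graph filters therefore cannot match the order of the step count in Remark 2.

\subsection{Arbitrary Local Protocols}

Call a protocol \emph{local} if $\hat x_i(M)$ is a function of $N$ and of the view of agent $i$. The view consists of the agents within distance $M$, their initial states, and their incident edges with weights and endpoint indices. This includes every deterministic $M$-step protocol, whatever its memory and message size. We define $\gamma_M$ and attainability as before.

We use the following result of Friedman \cite{Fr}. Fix a connected $d$-regular multigraph. Its random $n$-lift replaces every vertex by $n$ copies and every edge by an independent uniform perfect matching. The adjacency spectrum of the lift contains that of the base. With probability tending to one as $n\to\infty$, all other eigenvalues have modulus at most $(2d\sqrt{d-1})^{1/2}+o(1)$.

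\begin{theorem}\label{T5}
If a local protocol attains $c\,g$ on $(0,\beta)$, then $c\le1/\sqrt2$.
\end{theorem}

\begin{IEEEproof}
We construct two networks with different averages that look the same to a group of agents.

\emph{Step 1: Two random walks.} Consider a walk on $\mathbb Z^2$ that changes coordinate $j$ by $\pm1$ with probability $p_j(1\pm\tau_j)/2$, where $p_1+p_2=1$. All parameters are rational. Put
\[
\xi_j=\operatorname{artanh}\tau_j,\qquad\theta=\sum_jp_j\sqrt{1-\tau_j^2},\qquad a=\frac\beta2(1-\theta).
\]
The transition matrix $P$ is reversible for the rational measure $\nu(s)=e^{2(\xi_1s_1+\xi_2s_2)}$. Its symmetrization is nonnegative with row sums $\theta$, so its norm on $\ell^2(\nu)$ is at most $\theta$. The height $y(s)=s_1+s_2$ moves by $\pm1$ with probability $(1\pm\tau)/2$, where $\tau=p_1\tau_1+p_2\tau_2$. As $\tau_1,\tau_2\to0$, we have $g(a)\sim(p_1\tau_1^2+p_2\tau_2^2)^{1/2}$.

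For a small rational $\zeta>0$, choose two walks with the same $\tau=\zeta^2$. Walk I has $\tau_1=\tau_2=\tau$ and $p_1=p_2=1/2$. Walk II has
\[
\tau_1\sim(\sqrt2-1)\zeta,\qquad\tau_2\sim-(\sqrt2+1)\zeta\qquad(\zeta\to0),
\]
with $p_1,p_2$ determined by $\tau$. These tend to $(\sqrt2\pm1)/(2\sqrt2)$. Consequently $g(a_{\rm I})\sim\tau$ and $g(a_{\rm II})\sim\zeta$.

Let $Z=\{s:|s_1|+|s_2|\le M\}$. Define
\[
Z_{\rm I}=\{s\in Z:y(s)<M/\sqrt2\},\qquad Z_{\rm II}=Z\setminus Z_{\rm I}.
\]
For walk $\iota\in\{{\rm I},{\rm II}\}$ we have $\nu\le e^{2ME_\iota}$ on $Z_\iota$, where
\[
E_{\rm I}=\frac{\operatorname{artanh}\tau}{\sqrt2},\qquad E_{\rm II}=\frac{\xi_1-\xi_2}2+\frac{\xi_1+\xi_2}{2\sqrt2}.
\]
For walk II this follows from $\ln\nu=(\xi_1-\xi_2)(s_1-s_2)+(\xi_1+\xi_2)y$ and $\xi_1+\xi_2<0$. In both cases,
\begin{equation}\label{ratio}
E_\iota/g(a_\iota)\to1/\sqrt2\qquad(\zeta\to0).
\end{equation}

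\emph{Step 2: Finite graphs.} Fix $\zeta$ and $M$. For each walk, replace $s\in Z$ by a block of $n_s=K\nu(s)$ vertices, where $K$ clears the denominators. Add a reservoir block of $n_*$ vertices that holds at least three quarters of all vertices. Choose the reservoirs so that the two constructions have the same size.

Define a symmetric matrix $W$ with zero diagonal as follows. Between blocks $s$ and $s'$, its entries are $P(s,s')/n_{s'}$. Between block $s$ and the reservoir, they are $P(s,\mathbb Z^2\setminus Z)/n_*$. Between distinct reservoir vertices, they have the common nonnegative value that makes the row sums one.

On vectors that sum to zero in every block, $W$ has nonpositive eigenvalues. On block-constant vectors, its compression to the hyperplane of vectors vanishing on the reservoir is $P$ restricted to $Z$. By interlacing, the second largest eigenvalue of $W$ is at most $\theta$.

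Choose one large $d$ such that, in both cases, $dW$ is an integer matrix and $(2d\sqrt{d-1})^{1/2}<\theta d$. Take a random $n$-lift of the multigraph with adjacency matrix $dW$. Give each edge the weight $\beta/(2d)$, merge parallel edges, and assign the indices uniformly at random. By Friedman's theorem, the result lies in $\cls{a_\iota}$ with probability tending to one.

\emph{Step 3: Equal views.} In both networks, give the initial state $0$ to the vertices over $Z_{\rm I}$ and $1$ to those over $Z_{\rm II}$. Give the reservoir the state $1$ in case I and $0$ in case II. Then $\bar x\ge3/4$ in case I and $\bar x\le1/4$ in case II. Only the vertices over $Z_\iota$ differ from the reservoir, so
\[
\|e(0)\|_2^2\le nK\,|Z|\,e^{2ME_\iota}.
\]

Consider one of the $nK$ agents over the origin. With probability tending to one as $n\to\infty$, its neighbourhood of radius $M+1$ is a $d$-regular tree. Every vertex at distance less than $M$ has $d(1+\tau)/2$ neighbours one unit higher, and all its other neighbours are one unit lower. The tree and its initial states up to distance $M$ are thus the same in both cases. Conditionally on the tree event, the indexed view, and hence the output, has the same distribution.

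An output at most $1/2$ has error at least $1/4$ in case I, and any other output has error at least $1/4$ in case II. Taking expectations with $n$ large, we find a case $\iota$ and a realization in $\cls{a_\iota}$ in which at least $nK/3$ agents have such an error. Therefore
\[
\gamma_M(a_\iota)^2\ge\frac{e^{-2ME_\iota}}{48\,(2M+1)^2}.
\]
The numbers $a_\iota$ and $E_\iota$ do not depend on $M$, and one case occurs for infinitely many $M$. For that case, $c\,g(a_\iota)\le E_\iota$. Now let $\zeta\to0$ and use \eqref{ratio}.
\end{IEEEproof}

\section{Illustrative Example}

Take $\beta=12.8$, as in the examples of \cite{YCZ}. Table \ref{tab} compares three designs on $\cls a$. The first is the Chebyshev design for the true $a$, with exponent $g(a)$. The second is the Chebyshev design for the guess $0.2$. As its period grows, its exponent tends to
\[
\int_0^{\min\{a,0.2\}}\frac{dt}{\sqrt{(0.2-t)(12.8-t)}}.
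\]
The third is the read-out of Theorem \ref{T2}, with exponent $c_*g(a)$. The entries are evaluations of these asymptotic formulas, not simulations.

\begin{table}[h]
\caption{Worst-case convergence exponents per step (larger is faster)}\label{tab}
\centering
\begin{tabular}{l|c|c|c|c}
\hline
 & $a=0.002$ & $a=0.05$ & $a=0.2$ & $a=3.2$\\
\hline\hline
Chebyshev gains, $a$ known & 0.0250 & 0.1252 & 0.2513 & 1.0986\\
Chebyshev gains, guess $0.2$ & 0.0013 & 0.0335 & 0.2513 & 0.2513\\
Read-out, $a$ unknown & 0.0145 & 0.0727 & 0.1460 & 0.6381\\
\hline
\end{tabular}
\end{table}

The guessed design is faster when the guess is right. The read-out is faster in the other three columns, by a factor greater than eleven at $a=0.002$.

\section{Conclusion}

For fixed undirected graphs with a known bound on $\lambda_N$, we have characterized the size-independent convergence exponents that agents can attain from their own trajectories. The condition involves only pairs of spectral intervals. When the algebraic connectivity is unknown, read-outs can guarantee exactly the fraction $c_*\approx0.5808$ of the Chebyshev exponent, whereas linear graph filters guarantee no positive fraction.

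Two questions remain open. For arbitrary local protocols, we have only located the optimal fraction between $c_*$ and $1/\sqrt2$. Also, our read-out stores the whole trajectory and assumes exact arithmetic, and we have not analyzed bounded memory or noisy communication.

\end{document}
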